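# A SHORT PROOF OF THE CONVERGENCE RATES OF INERTIAL FORWARD-BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Cabot described the behavior of the inertial forward-backward algorithm, for convex minimization in a Hilbert space, through a sequence $(t_k)$ built from the extrapolation coefficients $\alpha_k\ge0$. We derive their main theorem from one inequality in which a reference point is left free. If $t_{k+1}^2-t_k^2\le t_{k+1}$, placing this point at a minimizer gives the rate $\mathcal O(1/t_k^2)$ for the values. If $t_{k+1}^2-t_k^2\le m\,t_{k+1}$ with $m<1$, placing it also at the current iterate gives the rate $o(1/t_k^2)$ for the values and the squared velocities. Weak convergence of the iterates then follows with no further estimate, and a third choice of the point gives strong convergence for even objectives. None of this requires an upper bound on $(\alpha_k)$. The sharper rate $o(1/\sum_{i\le k}t_i)$ is obtained when $m<1$ and $\alpha_k\le1$. The restriction $\alpha_k\le 1$ appears in Attouch and Cabot's detailed statement of that rate but not in their summary theorem. We show by an example that it cannot be omitted.

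**Key words.** FISTA; inertial forward-backward algorithms; Lyapunov analysis; Nesterov method; weak convergence.

**AMS subject classification.** 49M37, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

### 1.1. Problem statement

We are concerned with the minimization of $\Theta=\Psi+\Phi$ by the iteration

$$(IFB)\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1}),\\ x_{k+1}=\operatorname{prox}_{s\Psi}\big(y_k-s\nabla\Phi(y_k)\big),\end{cases}\qquad k\ge1,$$

started from arbitrary $x_0,x_1\in\mathcal H$. Here $\operatorname{prox}_{s\Psi}(x)$ is the minimizer of $s\Psi+\frac12\|\cdot-x\|^2$. The standing assumptions are those of [1]:

$$(H)\quad\begin{cases}\Psi:\mathcal H\to\mathbb R\cup\{+\infty\}\text{ is proper, convex and lower semicontinuous;}\\ \Phi:\mathcal H\to\mathbb R\text{ is convex and differentiable, and }\nabla\Phi\text{ is }L\text{-Lipschitz;}\\ S:=\operatorname{argmin}\Theta\ne\emptyset,\qquad 0<s\le1/L,\qquad\alpha_k\ge0\text{ for all }k\ge1.\end{cases}$$

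The coefficients enter the results through the conditions

$$(K_0)\qquad t_k:=1+\sum_{i=k}^{+\infty}\prod_{j=k}^i\alpha_j<+\infty\quad\text{for all }k\ge1,$$

$$(K_1)\qquad t_{k+1}^2-t_k^2\le t_{k+1}\quad\text{for all }k\ge1,$$

$$(K_1^+)\qquad\text{there is }m<1\text{ such that }t_{k+1}^2-t_k^2\le m\,t_{k+1}\quad\text{for all }k\ge1.$$

We write $T_k=\sum_{i=1}^kt_i$. The sequence $(t_k)$ need not be monotone, nor tend to infinity.

### 1.2. Historical perspective

The rate $\mathcal O(1/k^2)$ goes back to Nesterov [13], and to Beck and Teboulle [6] for composite objectives. For $\alpha_k=\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, weak convergence of the iterates was proved by Chambolle and Dossal [9] and by Attouch, Chbani, Peypouquet and Redont [2]. For the same coefficients, Attouch and Peypouquet [3] obtained the rate $o(1/k^2)$. Attouch and Cabot [1] extended these results to general sequences $(\alpha_k)$. Related analyses are given by Bauschke, Bui and Wang [4], for nondecreasing $(t_k)$, and by Lin, Li and Zhang [11], under hypotheses that include a two-sided bound on $t_{k+1}/t_k$.

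In 2025, Jang and Ryu [10] and Boţ, Fadili and Nguyen [7] proved convergence of the iterates for the critical choices, such as Nesterov's, which satisfy $(K_1)$ but not $(K_1^+)$; see also [5, 15]. They subtract the energies attached to two minimizers, and return to $(x_k)$ by a boundedness argument and an averaging lemma. That method does not supply the little-$o$ rates. Conversely, we prove nothing about the iterates in the critical case.

### 1.3. Links with dynamical systems

The following computation motivates the proof and is not used in it. Suppose that $\Theta$ is smooth with minimum value $0$, and consider $\ddot x+\gamma(t)\dot x+\nabla\Theta(x)=0$, the continuous model of [16] with a general damping. Let $\tau>0$ solve $\dot\tau=\gamma\tau-1$, and put

$$E(t,p)=\tau^2\Theta(x)+\tfrac12\|x+\tau\dot x-p\|^2.$$

Convexity gives $\partial_tE\le(2\tau\dot\tau-\tau)\Theta(x)+\tau\Theta(p)$ for every $p$. For $p\in S$, this is the usual Lyapunov estimate. For $p=x(t)$, the same function is $\tau^2$ times the mechanical energy, and the motion of $p$ adds the term $-\tau\|\dot x\|^2$ to its derivative. One inequality therefore controls both the values and the velocities.

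### 1.4. Presentation of the results

**THEOREM 1.** *Assume $(H)$ and $(K_0)$, and let $(x_k)$ be generated by $(IFB)$.*

*A. Under $(K_1)$, we have $\Theta(x_k)-\min\Theta=\mathcal O(1/t_k^2)$.*

*B. Under $(K_1^+)$, the following hold.*

*(i) $\Theta(x_k)-\min\Theta=o(1/t_k^2)$ and $\|x_k-x_{k-1}\|=o(1/t_k)$.*

*(ii) The sequence $(x_k)$ converges weakly to a point of $S$.*

*(iii) If moreover $\alpha_k\le1$ for all $k$, then $\Theta(x_k)-\min\Theta=o(1/T_k)$ and $\|x_k-x_{k-1}\|=o(T_k^{-1/2})$.*

This is [1, Theorem 1], except for the place of the hypothesis $\alpha_k\le1$. In that statement the hypothesis is attached only to (ii), while the proof given there also uses it for (i) and (iii); see [1, Theorem 9]. We prove (i) and (ii) without it. **Assertion (iii) is false without it**, as Proposition 5 shows. Thus Theorem 1 contains every assertion of [1, Theorem 1] as printed, apart from this one necessary correction.

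The proof in [1] rests on three recursions: one for the Beck–Teboulle energy, one for the mechanical energy, and one of second order for $\|x_k-x^*\|^2$. They are combined through a summation by parts and two lemmas on real sequences. The closest argument to ours is [3], which treats only $\alpha_k=\frac{k-1}{k+\alpha-1}$. It also uses the three recursions, and estimates the mechanical energy twice, once for summability and once for the existence of a limit. Our proof makes three savings.

- The mechanical energy is a value of the Beck–Teboulle energy, so the first two recursions are instances of one inequality (Proposition 3).
- One nonincreasing sequence, given in (8), yields both the summability and the existence of the limit.
- The third recursion disappears, and nothing replaces it, not even the averaging lemma of [7, 10]. Once (i) is known, the energy is $\|x_k-x^*\|^2+o(1)$, and it is already known to converge.

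The ingredients themselves are known. Proposition 3 is the computation of [6, Lemma 4.1] with an arbitrary reference point, and appears in an equivalent form in [4, Lemma 3.2(ii)]. Lyapunov functions mixing mechanical and anchored energies are used in [2, 12]. We take from [3] the identification of a limit through the harmonic series, and the passage from the auxiliary sequence $(z_k)$ to $(x_k)$; for the latter see also [4, Lemma 2.6]. The last step of (ii) is Opial's argument [14], and (iii) uses the classical tail argument for series with monotone terms. Our contribution is the shorter route, its validity for unbounded $(\alpha_k)$, and the counterexample.

### 1.5. Organization of the paper

Section 2 establishes the basic inequality, and section 3 proves Theorem 1. These two sections are self-contained. Section 4 applies the same inequality to even potentials. Section 5 contains the counterexample.

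## 2. Algorithm (IFB). Notations and basic inequality

Assume $(H)$ and $(K_0)$. Factoring $\alpha_k$ out of the series that defines $t_k$ gives

$$t_k=1+\alpha_kt_{k+1}\ge1.\tag{1}$$

Let $f=2s(\Theta-\min\Theta)$. This function is convex, lower semicontinuous and nonnegative, and it vanishes exactly on $S$. Set

$$f_k=f(x_k),\qquad v_k=x_k-x_{k-1},\qquad z_k=x_{k-1}+t_kv_k=x_k+(t_k-1)v_k.$$

For $k\ge2$ the point $x_k$ lies in the domain of $\Psi$, so $f_k$ is finite. For such $k$ and for $p\in\mathcal H$, define

$$E_k(p)=t_k^2f_k+\|z_k-p\|^2,\qquad W_k=f_k+\|v_k\|^2.$$

We call $p$ the *anchor*. Observe that $E_k(x_{k-1})=t_k^2W_k$.

We begin with the standard descent rule [6, Lemma 2.3], and include its proof.

**LEMMA 2.** *For all $k\ge1$ and $u\in\mathcal H$,*

$$f_{k+1}+\|x_{k+1}-u\|^2\le f(u)+\|y_k-u\|^2.\tag{2}$$

*Proof.* The point $x_{k+1}$ minimizes

$$g(u)=2s\big[\Psi(u)+\Phi(y_k)+\langle\nabla\Phi(y_k),u-y_k\rangle-\min\Theta\big]+\|u-y_k\|^2.$$

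Since $g-\|\cdot\|^2$ is convex, $g(x_{k+1})+\|x_{k+1}-u\|^2\le g(u)$. Since $\nabla\Phi$ is $L$-Lipschitz and $sL\le1$, we have $f\le g$. Since $\Phi$ is convex, we have $g\le f+\|\cdot-y_k\|^2$. These three inequalities give (2). ∎

**PROPOSITION 3.** *For all $k\ge2$ and $p\in\mathcal H$,*

$$E_{k+1}(p)\le E_k(p)+(t_{k+1}^2-t_k^2-t_{k+1})f_k+t_{k+1}f(p).\tag{3}$$

*Proof.* Let $u=x_k+(p-x_k)/t_{k+1}$. By (1) and the convexity of $f$,

$$t_{k+1}(x_{k+1}-u)=z_{k+1}-p,\qquad t_{k+1}(y_k-u)=z_k-p,$$

$$t_{k+1}^2f(u)\le(t_{k+1}^2-t_{k+1})f_k+t_{k+1}f(p).$$

Multiply (2) by $t_{k+1}^2$ and substitute. ∎

## 3. Asymptotic behavior of the iterates of (IFB)

We now prove Theorem 1. All indices are at least $2$. In part A we put $m=1$, and in part B we take $m<1$ from $(K_1^+)$.

### 3.1. Anchor at a minimizer: proof of A

For $p=x^*\in S$, inequality (3) gives

$$E_{k+1}(x^*)+(1-m)\,t_{k+1}f_k\le E_k(x^*).\tag{4}$$

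Hence $(E_k(x^*))$ is nonincreasing and convergent, and $t_k^2f_k\le E_2(x^*)$. ∎

### 3.2. Anchor at the current iterate: proof of B(i)

For $p=x_k$, inequality (3) reads

$$t_{k+1}^2W_{k+1}\le t_{k+1}^2f_k+(t_k-1)^2\|v_k\|^2.\tag{5}$$

The coefficients on the right satisfy

$$t_{k+1}^2\le t_k^2-t_k+2t_{k+1},\qquad(t_k-1)^2\le t_k^2-t_k.\tag{6}$$

The first bound follows from $(K_1)$ if $t_k\le t_{k+1}$, and otherwise from the monotonicity of $t^2-t$ on $[1,+\infty[$. The second holds because $t_k\ge1$. Therefore

$$t_{k+1}^2W_{k+1}+t_kW_k\le t_k^2W_k+2t_{k+1}f_k.\tag{7}$$

Adding $\frac2{1-m}$ times (4), we obtain

$$F_{k+1}+t_kW_k\le F_k,\qquad\text{where}\quad F_k=t_k^2W_k+\frac2{1-m}E_k(x^*)\ge0.\tag{8}$$

Thus $(F_k)$ converges, and

$$\sum_{k\ge2}t_kW_k\le F_2<+\infty.\tag{9}$$

Since $(E_k(x^*))$ converges, so does $(t_k^2W_k)$. By $(K_1)$ we have $(t_{k+1}-1)^2\le t_{k+1}^2-t_{k+1}\le t_k^2$, so $t_k\le t_1+k$ and $\sum1/t_k=+\infty$. A positive limit of $t_k^2W_k$ would then contradict (9). Hence $t_k^2W_k\to0$, which is (i). ∎

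### 3.3. Weak convergence: proof of B(ii)

By (i), $t_k^2f_k\to0$ and $z_k-x_k=(t_k-1)v_k\to0$. Since

$$\|z_k-x^*\|^2=E_k(x^*)-t_k^2f_k,$$

the sequence $(\|x_k-x^*\|)$ converges for every $x^*\in S$.

We conclude as in [14]. The sequence $(x_k)$ is bounded. Its weak sequential cluster points lie in $S$, because $f_k\to0$ and $f$ is weakly lower semicontinuous. If $a$ and $b$ are two of them, then $\|x_k-a\|^2-\|x_k-b\|^2$ converges, and hence so does $\langle x_k,b-a\rangle$. This forces $\langle a,b-a\rangle=\langle b,b-a\rangle$, that is, $a=b$. ∎

### 3.4. The rate $o(1/T_k)$: proof of B(iii)

Dividing (5) by $t_{k+1}^2$ and using (1) gives $W_{k+1}\le f_k+\alpha_k^2\|v_k\|^2\le W_k$. Hence, for $k>n$,

$$T_kW_k\le T_nW_k+\sum_{i>n}t_iW_i.$$

Let $k\to+\infty$, recalling that $W_k\to0$, and then let $n\to+\infty$, using (9). We obtain $T_kW_k\to0$. This completes the proof of Theorem 1. ∎

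## 4. Strong convergence for an even potential

The next result is [1, Theorem 11] without the assumption $\alpha_k\le1$. The idea of comparing with the opposite of a later iterate is due to Bruck [8]. Here it amounts to a third choice of anchor.

**THEOREM 4.** *Assume $(H)$, $(K_0)$ and $(K_1^+)$, and suppose that $\Theta$ is even. Then every sequence generated by $(IFB)$ converges strongly to a point of $S$.*

*Proof.* Since $\Theta$ is convex and even, $0\in S$. By section 3.3, $x_k$ and $z_k$ converge weakly to some $\bar x\in S$, and $\|x_k\|^2$ and $E_k(0)$ have a common limit $\ell^2$.

Every tail of the series $\sum t_k/T_k$ is at least $1$, because $\sum_{k=n+1}^Nt_k/T_k\ge1-T_n/T_N$. The series therefore diverges, and (9) implies that $T_Nf_N\to0$ along a subsequence.

For $2\le n<N$, sum (3) from $k=n$ to $N-1$ with $p=-x_N$. By $(K_1)$ and the equality $f(-x_N)=f_N$,

$$\|z_N+x_N\|^2\le E_n(0)+2\langle z_n,x_N\rangle+\|x_N\|^2+T_Nf_N.$$

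Let $N\to+\infty$ along the subsequence, recalling that $z_N-x_N\to0$, and then let $n\to+\infty$. This gives $4\ell^2\le2\ell^2+2\|\bar x\|^2$. Consequently $\lim\|x_k-\bar x\|^2=\ell^2-\|\bar x\|^2\le0$. ∎

## 5. A special sequence $(\alpha_k)$ with values above one

Condition $(K_1^+)$ limits the growth of $(t_k)$ but allows it to drop abruptly. A drop corresponds to a very large extrapolation, which can throw the iterate far past the minimizer. This section is not needed for the proof of Theorem 1.

**PROPOSITION 5.** *There are data on $\mathcal H=\ell^2$, with $\Psi=0$, that satisfy $(H)$, $(K_0)$ and $(K_1^+)$ with $m=1/2$, and a sequence $(x_k)$ generated by $(IFB)$, such that*

$$\limsup_{k\to+\infty}T_k\big(\Theta(x_k)-\min\Theta\big)=\limsup_{k\to+\infty}T_k\|x_k-x_{k-1}\|^2=+\infty.$$

*Proof. The coefficients.* For $n\ge0$ and $2^n\le k<2^{n+1}$, put

$$t_k=1+\frac{k-2^n}4,\qquad\alpha_k=\frac{t_k-1}{t_{k+1}}.$$

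Since $\alpha_k=0$ whenever $k$ is a power of two, the series in $(K_0)$ are finite sums. The sequence they define equals $1$ at powers of two and satisfies (1), so it coincides with $(t_k)$ by backward induction. For each $k$, either $t_{k+1}=t_k+\frac14$ or $t_{k+1}=1$. Hence $(K_1^+)$ holds with $m=1/2$.

*A scalar recursion.* Define $r_0=r_1=0$ and $q_k=r_k-r_{k-1}$, with

$$q_{k+1}=\alpha_kq_k+1\qquad(k\ge1).$$

Then $q_k\ge0$, and induction using (1) gives $t_kq_k+r_{k-1}=T_k-1$. Since $t_k\le k$,

$$1+r_{k-1}\le T_k\le k^2.\tag{10}$$

Let $N=2^n$ with $n\ge1$, and let $M=N/2$. For $0\le j\le M-2$ we have $\alpha_{M+j}=\frac j{j+5}$. As $\frac j{j+5}\cdot\frac j6+1\ge\frac{j+1}6$, induction gives $q_{M+j}\ge j/6$ for $0\le j\le M-1$. Finally $\alpha_{N-1}=(M-1)/4$, so

$$q_N\ge\frac{(M-1)^2}{24}\ge\frac{N^2}{100}+2\qquad\text{for }n\text{ large}.\tag{11}$$

*The function.* Write $x(n)$, $n\ge1$, for the coordinates of $x\in\ell^2$. Set $\varepsilon_n=1/(n4^n)$ and

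$$\Phi(x)=\sum_{n\ge1}\varphi_n(x(n)),\qquad\varphi_n(\xi)=\int_0^\xi\min(u/2,\varepsilon_n)\,du.$$

Each $\varphi_n$ is convex, has a $\frac12$-Lipschitz derivative, and satisfies $0\le\varphi_n(\xi)\le\xi^2/4$. Thus $\Phi$ is convex and differentiable with $\frac12$-Lipschitz gradient, and $\min\Phi=\Phi(0)=0$. Take $s=1$ and

$$x_0(n)=x_1(n)=\varepsilon_n(1+r_{2^n-1}).$$

By (10), these coordinates lie in $[0,1/n]$, so $x_0=x_1\in\ell^2$.

*The iterates.* Fix $n\ge1$ and $N=2^n$. We claim that

$$x_k(n)=\varepsilon_n(1+r_{N-1}-r_k)\qquad(0\le k\le N-1).$$

This holds for $k=0,1$. If it holds at $k-1$ and $k$, then

$$y_k(n)=\varepsilon_n(2+r_{N-1}-r_{k+1}).\tag{12}$$

For $k\le N-2$ this is at least $2\varepsilon_n$. The gradient step then subtracts $\varepsilon_n$, which proves the claim.

For $k=N-1$, formula (12) gives $y_{N-1}(n)=\varepsilon_n(2-q_N)\le2\varepsilon_n$, and the gradient step halves this coordinate. By (11), for $n$ large,

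$$x_N(n)=\varepsilon_n\Big(1-\frac{q_N}2\Big)\le-\frac1{200n},\qquad\text{whereas}\qquad x_{N-1}(n)=\varepsilon_n>0.$$

Therefore $\Phi(x_N)\ge\frac14(200n)^{-2}$ and $\|x_N-x_{N-1}\|^2\ge(200n)^{-2}$. Since $T_N\ge N=2^n$, the conclusion follows. ∎
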